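# How much is a known slope worth in boundary correction?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The transformation–reflection estimator of a regression function is tuned with the unknown slope at the boundary. We bound what can be gained from such information when the end point value is estimated in Gaussian white noise on a half-line. On every translation invariant class of $C^1$ functions satisfying mild growth and integrability conditions, knowing the slope divides the linear minimax risk by at most $9/2$. The best such constant is strictly larger than 4. On classes defined through the modulus of the Fourier transform, knowing the first $r$ odd derivatives divides this risk by at most $\prod_{j\le r}(2j/(2j-1))^2$, which is sharp for every $r$. For convex symmetric classes the bounds extend to all estimators, at the cost of a factor $5/4$.

**Résumé.** Nous majorons le gain apporté par la connaissance de dérivées au bord pour estimer la valeur au bord, dans un bruit blanc gaussien sur la demi-droite. Sur les classes invariantes par translation, sous des conditions de régularité et de croissance, la pente divise le risque minimax linéaire par au plus $9/2$, et la meilleure constante dépasse 4. Sur les classes définies par le module de la transformée de Fourier, la constante exacte pour les $r$ premières dérivées impaires est le carré d'un produit de Wallis.

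**Key words:** Boundary correction; Minimax risk; Oracle; Reflection; Lower bound.

**AMS 2010 Mathematics Subject Classification:** 62G08; 62C20.

## 1. Introduction

Let $m$ be an unknown regression function, observed through

$$dY(x)=m(x)\,dx+\varepsilon\,dZ(x),\qquad x\ge0,\tag{1}$$

where $Z$ is a standard Brownian motion and $\varepsilon>0$. The quantity to be estimated is $m(0)$. This is the usual idealization of regression near an end point: for $n$ observations with design density $f$ and error variance $\sigma^2$, one takes $\varepsilon^2=\sigma^2/(nf(0))$. All our results concern model (1).

Reflection (Schuster, 1985) removes the first order boundary bias when the curve is flat at the end point. For densities, Zhang, Karunamuni and Jones (1999) and Karunamuni and Alberts (2005) dealt with other slopes by transforming the data as well. Kheireddine, Sayah and Yahia (2015) carried the method to regression. With bandwidth $h$, they report a bias $O(h^2)$ and, at $x=0$, the asymptotic variance of the uncorrected estimator. At that point, however, their two transformations must satisfy

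$$g_1''(0)-g_2''(0)=m'(0)/m(0).$$

Their theorem therefore describes an oracle. One may ask how far a better kernel, a better transformation or more known derivatives could carry such an oracle beyond the estimators that use the data alone.

Exact minimax results at a boundary have been obtained one class at a time. Cheng, Fan and Marron (1997) treated Taylor classes. For $|m''|\le L$, Zhao (1997) solved the extremal problem with zero slope and Gao (2018) solved it with free slope. The theory of Ibragimov and Khas'minskii (1985) and Donoho (1994) reduces each risk to an extremal problem, but does not compare the two problems. We know of no earlier comparison valid for all translation invariant classes, nor of a sharp one for arbitrarily many odd derivatives.

The closest precedents come from linear filtering. Yovits and Jackson (1955) and Snyder (1966) expressed the filtering errors for a signal and its derivative through the logarithm of the spectrum; see also Snyders (1973) on error matrices. The case $r=1$ of our Theorem 2 can be derived from formulas of this kind. For general $r$ we write the error as the integral of a square, which reduces the comparison to a Müntz approximation problem. That argument does not cover Hölder classes. For those we use a sum rule of the type found by Bode (1945) and Zakharov and Faddeev (1971).

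Section 2 states the results, Section 3 gives three examples, and Section 4 contains the proofs.

## 2. Main results

Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(0,\infty)$. Put $\hat u(z)=\int e^{-zt}u(t)\,dt$, where kernels are extended by zero to $t<0$. Integrals against $d\nu=d\omega/(2\pi)$ are taken along $z=i\omega$, $\omega\in\mathbb R$.

A *class* $\mathcal M$ is a nonempty set of real functions $m\in C^1(\mathbb R)$ such that $\|m\|<\infty$ and $m,m'$ grow at most polynomially. The values at $x<0$ are not observed. We consider two kinds of classes.

* $\mathcal M$ is *translation invariant* if $m\in\mathcal M$ implies $m(\cdot+t)\in\mathcal M$ for all real $t$. The Hölder, Sobolev and Besov balls that embed in $C^1$, restricted to $\|m\|<\infty$, are examples.
* $\mathcal M$ is *spectral of order $r\ge1$* if its members lie in $L^2(\mathbb R)$ and satisfy $\int(1+|\omega|)^{2r-1}|\hat m|\,d\nu<\infty$, and if membership depends only on $|\hat m|$. Sufficiently smooth Fourier ellipsoids, such as $L^2$-Sobolev and analytic ones, are examples.

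A *linear oracle of order $r$* is an estimator

$$T=\int_0^\infty w\,dY-\sum_{j=1}^r\mu_j\,m^{(2j-1)}(0),\tag{2}$$

with real $w\in L^2(0,\infty)$ and real $\mu_j$. Order 0 means an ordinary linear estimator. We have $\operatorname{Var}(T)=\varepsilon^2\|w\|^2$, and we put $B(T)=\sup_{m\in\mathcal M}|\mathbb ET-m(0)|$.

Let $R_r^L$ be the infimum of $B(T)^2+\operatorname{Var}(T)$ over (2). Let $R_r$ be the minimax mean squared error over all functions of $Y$ and $m'(0),m'''(0),\dots,m^{(2r-1)}(0)$.

**Theorem 1.** *For every linear oracle $T$ of order 1 there are ordinary linear estimators $T_1,T_2$, depending only on $T$, such that on every translation invariant class*

$$B(T_1)^2\le\tfrac92B(T)^2,\qquad \operatorname{Var}(T_1)\le\tfrac92\operatorname{Var}(T),\tag{3}$$

$$B(T_2)\le4B(T),\qquad \operatorname{Var}(T_2)\le4\operatorname{Var}(T).\tag{4}$$

*In particular, $R_1^L\ge\frac29R_0^L$ for every such class and every $\varepsilon$.*

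For spectral classes we obtain the exact constant at every order. Set

$$C_r=\prod_{j=1}^r\Big(\frac{2j}{2j-1}\Big)^2,$$

so that $C_0=1$, $C_1=4$, $C_2=64/9$ and $C_r\sim\pi r$.

**Theorem 2.** *For every linear oracle $T$ of order $r\ge1$ there is an ordinary linear estimator $T_3$, depending only on $T$, such that on every spectral class of order $r$*

$$B(T_3)^2\le C_rB(T)^2,\qquad \operatorname{Var}(T_3)\le C_r\operatorname{Var}(T).\tag{5}$$

*In particular, $R_r^L\ge R_0^L/C_r$. The constant is sharp. On the class of functions with $\int_{\mathbb R}m^2\le1$ and $\hat m(i\omega)=0$ for $|\omega|>1$, we have, for each $r\ge0$,*

$$R_r\sim R_r^L\sim\frac{\varepsilon^2\log(\varepsilon^{-2})}{\pi C_r}\qquad(\varepsilon\to0).\tag{6}$$

**Corollary 1.** *Suppose that $\mathcal M$ is convex and $\mathcal M=-\mathcal M$. Then*

$$R_1\ge\frac8{45}R_0^L\qquad\text{and}\qquad R_r\ge\frac4{5C_r}R_0^L\tag{7}$$

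*for translation invariant classes and for spectral classes of order $r$, respectively. The first bound also holds if the estimator is given $m'(0)/m(0)$, read as 0 whenever $m'(0)=0$.*

The last assertion covers every way of using the information on which the transformation–reflection method relies, including nonlinear ones.

It is tempting to replace $9/2$ by $C_1=4$ in Theorem 1, but this is impossible.

**Theorem 3.** *There are a convex, symmetric, translation invariant class and an $\varepsilon>0$ for which $R_0^L>4R_1^L$.*

The best constant for translation invariant classes thus lies in $(4,9/2]$. We do not determine it.

**Remark 1.** The variance factors 4 in (4) and $C_r$ in (5) cannot be lowered, whatever constant is allowed for the bias. Indeed, a bias factor $c$ and a variance factor $v$ would give $R_0^L(\varepsilon)\le c^2R_r^L(\varepsilon\sqrt v/c)$. The class in (6) is both spectral and translation invariant, so $v\ge C_r$.

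## 3. Examples

**Example 1: reflection.** Let $w\ge0$, $\int w=1$ and $\mu=\int tw(t)\,dt<\infty$, as for a reflected kernel $w(t)=2K(t/h)/h$. The oracle $\int w\,dY-\mu m'(0)$ removes the first order bias without changing the variance. Now consider

$$k(t)=\frac1\mu\Big(2e^{-t/\mu}-\int_0^te^{-(t-s)/\mu}w(s)\,ds\Big).$$

After rescaling to $\mu=1$, this is the kernel $k_1$ of (9) below. Its maximal bias is therefore no larger than the oracle's on any translation invariant class. By Young's and Jensen's inequalities,

$$\|k_1\|^2\le2-2\hat w(1)+\|w\|^2\le2-2/e+\|w\|^2.$$

Also $2\le\int w(t)(3-t)_+\,dt\le3\|w\|$. So $\int k\,dY$, which needs no pilot estimate, has at most 3.85 times the variance of the oracle.

**Example 2: a bounded second derivative.** The minimum of $\|m\|^2$ under $m(0)=1$ and $|m''|\le1$ is about 0.76402 if $m'(0)=0$ (Zhao, 1997), and about 0.26672 if the slope is free (Gao, 2018). By scaling and (15) below, $R_0^L/R_1^L\approx(0.76402/0.26672)^{4/5}\approx2.32$.

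**Example 3: an even derivative.** Consider the functions with $\int_{\mathbb R} m^2\le1$ whose transform vanishes unless $\big||\omega|-1\big|\le\delta<1$. Lemma 2 below gives $R_0^L=(2\delta/\pi)\varepsilon^2\log(1+\varepsilon^{-2})$. The oracle $(-1)^jm^{(2j)}(0)$ has maximal risk $O(\delta^3)$ as $\delta\to0$. Hence Theorem 2 has no analogue for any even derivative.

## 4. Proofs

Write $(u\star v)(t)=\int_0^\infty u(s)v(t+s)\,ds$. Let $H^2$ be the Hardy space of the right half-plane. By the Paley–Wiener theorem it is the isometric image of $L^2(0,\infty)$ under $w\mapsto\hat w$. Its orthogonal complement in $L^2(\nu)$ is the Hardy space of the left half-plane.

**Lemma 1.** *Let $k$ be real, with $k,k'\in L^2(0,\infty)$. If $\xi\ge0$ and $\hat k(z)\ne1$ for $\Re z>\xi$, then*

$$k(0)^3\le3\|k'\|^2+\xi^2\|k\|^2.\tag{8}$$

*Proof.* For $\xi'>\xi$, the function $|1-\hat k|$ is bounded away from zero on $\Re z\ge\xi'$, and convergence in $L^2$ implies uniform convergence of the transforms there. By approximation, and then letting $\xi'\downarrow\xi$, we may assume that $k$ is smooth on $[0,\infty)$ with bounded support.

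Put $a_j=k^{(j)}(0)$. On $\Re z\ge0$,

$$\hat k(z)=a_0z^{-1}+a_1z^{-2}+a_2z^{-3}+O(|z|^{-4}).$$

So the entire function $1-\hat k$ has finitely many zeros there. Let $z_j$ be those with positive real part, counted with multiplicity. They form a set symmetric under conjugation, so $\Theta(z)=\prod_j(z-z_j)/(z+z_j)$ has modulus one on the imaginary axis.

Let $u=k-k\star k$ on $[0,\infty)$. On the axis, $2\Re\hat u=1-|1-\hat k|^2$. Moreover,

$$u(0)=a_0-\|k\|^2,\qquad u'(0)=a_1+\tfrac12a_0^2,\qquad u''(0)=a_2+a_0a_1+\|k'\|^2.$$

The function $\Phi=\log((1-\hat k)/\Theta)+\hat u$ is analytic for $\Re z>0$, with at most finitely many logarithmic singularities on the axis. On the axis $\Re\Phi\le0$, because $\log s+1-s\le0$. Expansion at infinity gives $\Phi=c_1z^{-1}+c_3z^{-3}+O(|z|^{-4})$, where

$$c_1=2\sum_j\Re z_j-\|k\|^2,\qquad c_3=\|k'\|^2-\tfrac13a_0^3+\tfrac23\sum_j\Re (z_j^3).$$

Integrating $\Phi$ and $z^2\Phi-c_1z$ around large right half-discs yields

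$$c_1=\int2\Re\Phi\,d\nu\le0,\qquad c_3=-\int2\omega^2\Re\Phi\,d\nu\ge0.$$

Since $\Re(z_j^3)\le\xi^2\Re z_j$, (8) follows. ∎

**Proof of (3) and (4).** The case $\mu_1=0$ is trivial. Rescaling $x$ multiplies all squared kernel norms by the same number, so we may assume $\mu_1=\pm1$.

For $m\in\mathcal M$, put $\eta=m+\mu_1m'-w\star m$. Translation invariance gives $\sup|\eta|\le B(T)$. Say that a kernel $k$ has *factor* $\gamma$ if $|m(0)-\int km|\le\gamma\sup|\eta|$ for every member $m$ of every class. Complex kernels may be used, since taking real parts increases neither the factor nor the norm.

If $\mu_1=-1$, integration by parts gives $\int_0^\infty e^{-t}\eta\,dt=m(0)-\int km$, where $k(t)=\int_0^te^{-(t-s)}w(s)\,ds$. This kernel has factor 1 and $\|k\|\le\|w\|$, which suffices.

From now on $\mu_1=1$. Put $v=\|w\|^2$ and $A(z)=1-z-\hat w(z)$. Let $\zeta$ be a zero of $A$ in $\Re z>0$ with the largest real part $\xi$, and put $\xi=0$ if there is no zero. The maximum is attained because $\hat w$ is bounded on each half-plane $\Re z\ge\delta>0$.

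*Step 1: kernels that do not use a zero.* For $b>0$ let

$$k_b(t)=(1+b)e^{-bt}-\int_0^te^{-b(t-s)}w(s)\,ds,\qquad V_b=\|k_b\|^2.\tag{9}$$

Then $\int_0^\infty e^{-bt}\eta\,dt=\int k_bm-m(0)$, so $k_b$ has factor $1/b$. Since $w=-k_b'-bk_b$ and $k_b(0)=1+b$,

$$v=\|k_b'\|^2+b^2V_b-b(1+b)^2.$$

Also $1-\hat k_b=-A/(z+b)$, so Lemma 1 gives

$$(3b^2-\xi^2)V_b\le3v+(1+b)^2(2b-1).\tag{10}$$

*Step 2: kernels that use a zero.* If $\xi>0$, let $k_*(t)=\int_0^\infty e^{-\zeta s}w(t+s)\,ds$. Then

$$\|k_*\|\le\|w\|/\xi,\qquad k_*(0)=1-\zeta,\qquad k_*'=\zeta k_*-w.$$

The function $y=m-k_*\star m$ grows at most polynomially and satisfies $y'+\zeta y=\eta$. Hence $y(0)=\int_0^\infty e^{-\zeta t}\eta(-t)\,dt$, and $k_*$ has factor $1/\xi$.

Next put $u=(k_b-k_*)/(b+\zeta)$. Then $u(0)=1$ and $k_b=\zeta u-u'$, so that $2\Re\langle k_b,u\rangle=1+2\xi\|u\|^2$. For $0\le\lambda\le2\xi$ it follows that

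$$\|k_b-\lambda u\|^2\le V_b-\lambda,\qquad k_b-\lambda u\ \text{ has factor }\ \frac1b+\frac{\lambda}{\xi(b+\xi)}.\tag{11}$$

For the second assertion, write $k_b-\lambda u=(1-\alpha)k_b+\alpha k_*$ with $\alpha=\lambda/(b+\zeta)$, and note that $|1-\alpha|\le1$.

*Step 3: the choice of kernel.* If $\xi\ge1/2$, then $k_*$ satisfies both (3) and (4). If $\xi<1/2$ and $v\ge1/2$, then (10) gives $V_1\le4v$, and $k_1$ satisfies both. Assume therefore that $\xi<1/2$ and $v<1/2$.

For (4), inequality (10) gives $V_{1/2}\le4v+\frac43\xi^2V_{1/2}$. Hence $V_{1/2}\le3$ and $V_{1/2}\le4v+4\xi^2$. Use $k_{1/2}$ if $\xi=0$. Otherwise use (11) with $b=1/2$ and $\lambda=4\xi^2$, for which the factor is at most 4.

For (3), suppose first that $v\xi^2\le0.0275$, and take $b=\sqrt2/3$. By (10),

$$(\tfrac23-\xi^2)V_b\le3v-0.1238\le\tfrac92v(\tfrac23-\xi^2),$$

so $k_b$ satisfies (3).

Suppose next that $v\xi^2>0.0275$, which forces $\xi>0.234$. Use (11) with $b=1$ and $\lambda=1.12\,\xi(1+\xi)\le2\xi$. The factor is $2.12<\sqrt{9/2}$. By (10) it remains to check that

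$$D:=\frac{3v+4}{3-\xi^2}-\frac92v\le\lambda.$$

The quantity $D$ decreases in $v$ and increases in $\xi$. On $(\xi,\infty)$ the real function $A$ has no zero and tends to $-\infty$. So $\hat w(a)\ge1-a$ for $a\ge\xi$, and the Cauchy–Schwarz inequality gives $v\ge2a(1-a)^2$ for $\xi\le a\le1$. In the following table, the first row uses $v\xi^2>0.0275$, and the others use $a=0.4$ and $a=0.5$.

| Range of $\xi$ | $v\ge$ | $D\le$ | $\lambda\ge$ |
|---|---|---|---|
| $[0.234,\,0.3]$ | 0.305 | 0.317 | 0.323 |
| $[0.3,\,0.4]$ | 0.288 | 0.417 | 0.436 |
| $[0.4,\,0.5)$ | 0.250 | 0.603 | 0.627 |

In each row $D\le\lambda$, which proves Theorem 1. ∎

**Outer functions.** For an even integrable $\ell\ge0$, put

$$q=\int\ell\,d\nu,\qquad g(z)=\int\frac{\ell(\omega)}{z-i\omega}\,d\nu(\omega)\quad(\Re z\ne0).$$

The function $g$ is odd and is real on the real axis. For $\Re z>0$ its real part is the Poisson integral of $\ell/2$. Let $G=e^{-g}$ on this half-plane. Then $|G|\le1$, and the boundary values satisfy $|G|^2=e^{-\ell}$.

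We have $z(1-G(z))\to q$ as $z\to+\infty$. Poisson's formula and monotone convergence therefore give $\int2\Re(1-G(s+i\omega))\,d\nu=q$ for every $s\ge0$. Since $|1-G|^2=2\Re(1-G)-(1-|G|^2)$, we obtain

$$1-G\in H^2,\qquad\int|1-G|^2d\nu=\int(\ell-1+e^{-\ell})\,d\nu\le q.\tag{12}$$

**Lemma 2.** *Suppose in addition that $\ell$ is bounded with bounded support. Let $P$ be a real polynomial, and let $\rho_\tau$ be the polynomial part of the Laurent series of $Pe^{\tau g}$ at infinity. Then*

$$\min_w\Big\{\|w\|^2+\int(e^\ell-1)|P-\hat w|^2d\nu\Big\}=\int_0^1\!\!\int\ell\,|\rho_\tau|^2\,d\nu\,d\tau.\tag{13}$$

*The minimizer has transform $W=P-\rho_1G$, and*

$$\int W\,\overline{GU}\,d\nu=\int(1-e^{-\ell})\rho_1\overline U\,d\nu\qquad\text{for all }U\in H^2.\tag{14}$$

*Proof.* The function $P-\rho_\tau e^{-\tau g}$ is bounded off the imaginary axis and is $O(1/|z|)$ at infinity. It thus belongs to the Hardy space of each half-plane. Its boundary value from the right is $W_\tau=P-\rho_\tau G^\tau$. Since $g(-\bar z)=-\overline{g(z)}$, its boundary value from the left is

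$$P-e^{\tau\ell}\rho_\tau G^\tau=W_\tau-(e^{\tau\ell}-1)(P-W_\tau).$$

This is orthogonal to $H^2$, which is the normal equation of the problem in (13) with $\tau\ell$ in place of $\ell$. So $W_\tau$ is the minimizer of that problem, and $\tau=1$ gives (14).

Call the minimum $J_\tau$. For $s<\tau$, inserting each minimizer into the other problem gives

$$\int(1-e^{-(\tau-s)\ell})|\rho_\tau|^2d\nu\le J_\tau-J_s\le\int(e^{(\tau-s)\ell}-1)|\rho_s|^2d\nu.$$

Hence $dJ_\tau/d\tau=\int\ell|\rho_\tau|^2d\nu$. As $J_0=0$, (13) follows. ∎

**Proof of (5).** Let $P=1+Q$ with $Q(z)=-\sum_j\mu_jz^{2j-1}$, and put $A=P-\hat w$. Then $m(0)-\mathbb ET=\int\bar A\hat m\,d\nu$. The phase of $\hat m$ is free in a spectral class, so

$$B(T)=\sup_{m\in\mathcal M}\int|A||\hat m|\,d\nu.$$

It is therefore enough to find a real kernel $k$ with $|1-\hat k|^2\le C_r|A|^2$ on the axis and $\|k\|^2\le C_r\|w\|^2$.

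Take first any $\ell$ allowed in Lemma 2. Because $g$ and $Q$ are odd, the even part of $Pe^{\tau g}$ is $\cosh\tau g+Q\sinh\tau g$. As $g=O(1/|z|)$, the polynomial part of $\cosh\tau g$ is 1, and that of $Qg^n$ vanishes for $n>2r-1$. Consequently

$$\Re\rho_\tau(i\omega)=1+\sum_{j=1}^ra_j(\omega)\tau^{2j-1}$$

with real $a_j(\omega)$. Müntz's distance formula (Borwein and Erdélyi, 1995, Section 4.2) states that, for distinct positive exponents $\lambda_j$,

$$\min_{a}\int_0^1\Big(1+\sum_ja_j\tau^{\lambda_j}\Big)^2d\tau=\prod_j\Big(\frac{\lambda_j}{\lambda_j+1}\Big)^2.$$

For $\lambda_j=2j-1$ the minimum is $1/C_r$. Applying this at each $\omega$ in (13), we get

$$\int\ell\,d\nu\le C_r\|w\|^2+C_r\int(e^\ell-1)|A|^2d\nu.$$

Now choose $\ell=\log^+\big(1/(C_r|A|^2)\big)$, and apply this inequality to $\ell_n=\min(\ell,n)1_{[-n,n]}$. We have $C_r(e^{\ell_n}-1)|A|^2\le1-e^{-\ell_n}$. By monotone convergence,

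$$\int(\ell-1+e^{-\ell})\,d\nu\le C_r\|w\|^2.$$

Since $|P|\ge1$ on the axis, the set $\{\ell>0\}$ lies in $\{|\hat w|>1/2\}$ and has finite measure. Thus $\ell$ is integrable. By (12), the kernel with $\hat k=1-G$ has both required properties. ∎

**Proof of (7).** We use the hardest segment argument of Ibragimov and Khas'minskii (1985) and Donoho (1994). Let $\mathcal M_r$ consist of the members of $\mathcal M$ whose $r$ given derivatives vanish. We claim that

$$R_r^L=S:=\sup_{m\in\mathcal M_r}\frac{m(0)^2}{1+\|m\|^2/\varepsilon^2}.\tag{15}$$

On a segment $\{tm:|t|\le1\}$ with $m\in\mathcal M_r$, the side information is constant. This is also true of the ratio $m'(0)/m(0)$. If $\|m\|=0$, the minimax risk on the segment is $m(0)^2$. Otherwise the problem reduces to estimating the mean of a unit variance normal variable, the mean being bounded in absolute value by $\theta=\|m\|/\varepsilon$.

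In that problem the linear minimax risk is $\theta^2/(1+\theta^2)$. The unrestricted minimax risk is at least $4/5$ of this, and their ratio tends to 1 as $\theta\to\infty$ (Donoho, Liu and MacGibbon, 1990). Hence $R_r^L\ge S$ and $R_r\ge\frac45S$.

Conversely, suppose $S<\infty$, and let $N$ be the gauge of $\mathcal M$ on its linear span. On the pairs $(m,m)$ whose given derivatives vanish, $|m(0)|$ is bounded by the seminorm

$$(m,u)\mapsto\big\{S\big(N(m)^2+\|u\|^2/\varepsilon^2\big)\big\}^{1/2}.$$

The Hahn–Banach theorem extends $m(0)$ to a functional $\Lambda(m)+\langle w,u\rangle$ on $\operatorname{span}\mathcal M\times L^2(0,\infty)$, with $\sup_{\mathcal M}\Lambda^2+\varepsilon^2\|w\|^2\le S$. The functional $m(0)-\Lambda(m)-\langle w,m\rangle$ vanishes whenever the given derivatives do, so it is a linear combination of them. This yields an oracle (2) with bias $-\Lambda(m)$ and proves (15).

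Combining $R_r\ge\frac45R_r^L$ with (3) and (5) gives (7). ∎

**Proof of (6).** On this class, the maximal risk of (2) is $\varepsilon^2$ times the expression in braces in (13), with $\ell=\log(1+\varepsilon^{-2})1_{[-1,1]}$. Here $q=\pi^{-1}\log(1+\varepsilon^{-2})$. Taking $P=1$ gives $R_0^L=\varepsilon^2q$, so $R_r^L\ge\varepsilon^2q/C_r$ by (5).

Let $\sum_jp_j\tau^j$ be the extremal Müntz polynomial, and take $P(z)=\sum_jj!\,p_j(z/q)^j$. As $q\to\infty$,

$$g(qu)=\frac12\int_{-1}^1\frac{d\omega}{u-i\omega/q}\longrightarrow\frac1u$$

uniformly on $|u|\ge1$. So the coefficients of $\rho_\tau(qu)$ converge, uniformly in $\tau\in[0,1]$, to those of the polynomial part of $e^{\tau/u}\sum_jj!\,p_ju^j$. The constant term of the latter is $\sum_jp_j\tau^j$. On the support of $\ell$ we have $|u|\le1/q\to0$. Thus (13) gives $R_r^L\le(1+o(1))\varepsilon^2q/C_r$.

Finally, let $m_\varepsilon$ attain (15) up to a factor $1+o(1)$, and put $\theta=\|m_\varepsilon\|/\varepsilon$. By (15),

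$$\frac{R_r^L(\varepsilon/2)}{R_r^L(\varepsilon)}\ge(1+o(1))\frac{1+\theta^2}{1+4\theta^2}.$$

The left side tends to $1/4$, so $\theta\to\infty$. The segment through $m_\varepsilon$ then shows that $R_r\sim R_r^L$. This completes the proof of Theorem 2. ∎

**Proof of Theorem 3.** We perturb the extremal case of (6) so that $A$ has a small positive zero $a$. Put $d=3a/2$, $p=7a/2$ and

$$k(t)=a\big(\tfrac{15}2e^{-dt}-4e^{-at}\big),\qquad F(z)=1-\hat k(z)=\frac{z(z-a)}{(z+a)(z+d)}.$$

Direct calculation gives

$$k(0)=p,\qquad4\|k'\|^2-\tfrac43p^3=-\tfrac5{12}a^3.\tag{16}$$

*Step 1: an auxiliary function.* For $t\ge0$, put $y_0(t)=\frac d2e^{-dt}$ and $\psi_0=(\frac12+d)y_0$. Let $t_a=a^{-1/4}$ and $\beta=\psi_0(t_a)$, and set $\psi=\min(\psi_0,\beta)$ on $[0,\infty)$. We extend $\psi$ to a Lipschitz function on $\mathbb R$ that vanishes near $-\infty$ and satisfies $|\psi|\le\beta$. We require that $y(t)=\int_0^\infty e^{-s/2}\psi(t+s)\,ds$ satisfy

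$$\int_{-\infty}^0e^{at}y(t)\,dt=-\tfrac7{10},\qquad\int_{\mathbb R}y=0.\tag{17}$$

Such an extension exists for small $a$. Indeed, $\psi=y/2-y'$, and $y(0)=O(a)$ does not depend on the extension. So (17) prescribes $\int_{-\infty}^0e^{at}\psi\,dt$ and $\int_{-\infty}^0\psi\,dt$, the first value being $-7/20+O(a)$. The attainable pairs form a convex set. Its closure contains $[-\beta/a,\beta/a]\times\mathbb R$, because mass placed far to the left changes the second integral freely and the first arbitrarily little. The set therefore contains the open strip, and $\beta/a\to3/8>7/20$.

Define

$$\phi(t)=y(t)-d\int_t^\infty y(s)\,ds-5a\int_{-\infty}^te^{-a(t-s)}y(s)\,ds.$$

Then $\phi$ and its first two weak derivatives decay exponentially at both ends. Since $1/F(-z)=1+d/z-5a/(z+a)$, we have $F(-z)\hat\phi=\hat y$, that is, $\phi-k\star\phi=y$.

If $y$ is replaced by $y_0$ on $[0,\infty)$, then by (17) the formula for $\phi$ returns $k(t)$ for $t\ge0$. The difference $y-y_0$ is $O(a^2t_a)$ on $[0,t_a]$ and vanishes beyond $t_a$. Hence

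$$\|\phi-k\|^2\le(6+dt_a)^2\|y-y_0\|^2=O(a^4t_a^3)=o(a^3).$$

Also $|y(0)-2\beta|\le2\beta e^{-t_a/2}=o(a^3)$. We can thus fix a small $a$, with $p<3/2$, for which

$$2\phi(0)-\|\phi\|^2-\|k\|^2=2y(0)-\|\phi-k\|^2>4\beta-\tfrac5{12}a^3.\tag{18}$$

*Step 2: the oracle.* Put $q=\frac32-p$ and $\ell=(\pi q/\delta)1_{[-\delta,\delta]}$, and let $G$ be the corresponding outer function. The function $\Delta=1-e^{-\ell}$ lies in $[0,1]$ and vanishes off $[-\delta,\delta]$. All limits below are taken as $\delta\to0$.

For $P=1-z$ we have $\rho_\tau=1-\tau q-z$. Let $W=P-\rho_1G$ and $w_0=-k'-k/2$, and define $w$ by $\hat w=W+G\hat w_0$. Then

$$A=1-z-\hat w=-(z+\tfrac12)FG.$$

By (13), $\int|W|^2d\nu\le\frac13(1-(1-q)^3)+o(1)$. By (14), the inner product of $W$ and $G\hat w_0$ tends to zero. Moreover $4\|w_0\|^2=4\|k'\|^2+\|k\|^2-2p^2$. Together with (16), these give

$$4\|w\|^2\le q+\|k\|^2-\tfrac5{12}a^3+o(1).\tag{19}$$

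*Step 3: a difficult regression function.* Let $\phi_\pm$ be the restrictions of $\phi$ to the two half-lines. Define a real function $m$ by

$$\hat m=G\hat\phi+(e^\ell-1)G(1+\hat\phi_-)=\big[1-G+G\hat\phi_+\big]+\big[e^\ell G-1+e^\ell G\hat\phi_-\big].$$

The first expression shows that $m\in L^2(\mathbb R)$ and that $(1+|\omega|)\hat m$ is integrable. So $m$ and $m'$ are bounded and continuous.

As in Lemma 2, $e^\ell G$ is the boundary value of $e^{-g}$ from the left. The two brackets therefore lie in $H^2$ and in its orthogonal complement, and the first is the transform of $m1_{(0,\infty)}$. Multiplying it by $z$ and letting $z\to+\infty$ gives $m(0)$. Its norm is bounded by means of (12) and of (14) with $P=1$. We find

$$m(0)=q+\phi(0),\qquad\|m\|^2\le q+\|\phi\|^2+o(1).\tag{20}$$

The transform of $m+m'-w\star m$ is

$$\bar A\hat m=-\hat\psi+(z-\tfrac12)F(-z)\,\Delta\,(1-\hat\phi_+).$$

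The last term tends to zero in $L^1(\nu)$. So $M:=\sup|m+m'-w\star m|$ tends to $\beta>0$. By (18)–(20), we can fix $\delta$ such that $M>0$ and

$$2m(0)-\|m\|^2>4M+4\|w\|^2.\tag{21}$$

*Step 4: the class.* Let $\mathcal M$ consist of all functions $u$ that meet the conditions on members of a class and satisfy $\sup|u+u'-w\star u|\le M$. This class is convex, symmetric and translation invariant, and it contains $m$. Take $\varepsilon^2=2M$. The oracle with kernel $w$ and $\mu_1=1$ shows that $R_1^L\le M^2+2M\|w\|^2$.

Now let an ordinary linear estimator have kernel $\kappa$ and maximal bias $M'$. Then $m(0)\le M'+\|\kappa\|\|m\|$, so

$$2m(0)-\|m\|^2\le2M'+\|\kappa\|^2\le2M+\frac{M'^2+\varepsilon^2\|\kappa\|^2}{2M}.$$

Taking the infimum over $\kappa$ and using (21), we conclude that

$$R_0^L>2M(2M+4\|w\|^2)\ge4R_1^L.\qquad∎$$

## References

Bode, H. W. (1945). *Network Analysis and Feedback Amplifier Design.* Van Nostrand, New York.

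Borwein, P. and Erdélyi, T. (1995). *Polynomials and Polynomial Inequalities.* Springer, New York.

Cheng, M.-Y., Fan, J. and Marron, J. S. (1997). On automatic boundary corrections. *Annals of Statistics*, 25(4), 1691–1708.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics*, 22(1), 238–270.

Donoho, D. L., Liu, R. C. and MacGibbon, B. (1990). Minimax risk over hyperrectangles, and implications. *Annals of Statistics*, 18(3), 1416–1437.

Gao, W. Y. (2018). Minimax linear estimation at a boundary point. *Journal of Multivariate Analysis*, 165, 262–269. arXiv:1710.06809.

Ibragimov, I. A. and Khas'minskii, R. Z. (1985). On nonparametric estimation of the value of a linear functional in Gaussian white noise. *Theory of Probability & Its Applications*, 29(1), 18–32.

Karunamuni, R. J. and Alberts, T. (2005). On boundary correction in kernel density estimation. *Statistical Methodology*, 2(3), 191–212.

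Kheireddine, S., Sayah, A. and Yahia, D. (2015). General method of boundary correction in kernel regression estimation. *Afrika Statistika*, 10(1), 739–750.

Schuster, E. F. (1985). Incorporating support constraints into nonparametric estimators of densities. *Communications in Statistics – Theory and Methods*, 14(5), 1123–1136.

Snyder, D. L. (1966). Optimum linear filtering of an integrated signal in white noise. *IEEE Transactions on Aerospace and Electronic Systems*, 2(2), 231–232.

Snyders, J. (1973). On the error matrix in optimal linear filtering of stationary processes. *IEEE Transactions on Information Theory*, 19(5), 593–599.

Yovits, M. C. and Jackson, J. L. (1955). Linear filter optimization with game theory considerations. *IRE National Convention Record*, Part 4, 193–199.

Zakharov, V. E. and Faddeev, L. D. (1971). Korteweg–de Vries equation: a completely integrable Hamiltonian system. *Functional Analysis and Its Applications*, 5(4), 280–287.

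Zhang, S., Karunamuni, R. J. and Jones, M. C. (1999). An improved estimator of the density function at the boundary. *Journal of the American Statistical Association*, 94(448), 1231–1241.

Zhao, L. H. (1997). Minimax linear estimation in a white noise problem. *Annals of Statistics*, 25(2), 745–755.
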